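# A NECESSARY AND SUFFICIENT CONDITION FOR THE PARTIAL REGULARITY OF LIPSCHITZ SOLUTIONS TO CONVEX VARIATIONAL PROBLEMS IN DIMENSION AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locally Lipschitz scalar minimizers of $\int_\Omega[F(\nabla v)+g(x,v)]\,dx$, where $F$ is convex, possibly not differentiable, and $g_v\in L^q_{loc}$ with $q>n$. Suppose that $F$ has modulus of convexity $t^2\lambda(t)$, with $\lambda$ nondecreasing and
$$\int_0^1\log\log\frac{e}{\lambda(t)}\,dt<\infty .$$
We prove that, in every dimension, the gradient of a minimizer is then continuous outside a set of $\mathcal H^{n-1}$ measure zero. For $n\ge4$ the condition is sharp, already when $g=0$. Whenever the integral diverges, there is a nondifferentiable $F$ with that modulus and a Lipschitz minimizer whose gradient is discontinuous on a set of almost full measure.

**Key words.** partial regularity, strict convexity, nondifferentiable Lagrangians, Euler-Lagrange inclusion

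**AMS subject classifications.** 49N60, 49K10, 35J70

## 1. Introduction.

Let $u$ be a locally Lipschitz minimizer of
$$\int_\Omega[F(\nabla v(x))+g(x,v(x))]\,dx,\tag{1.1}$$
where $\Omega\subset\mathbb R^n$ is open, $n\ge2$, and $F:\mathbb R^n\to\mathbb R$ is convex. Cellina and Mazzola [3], for radial $F$, and Bonfanti and Cellina [1] showed that the Euler-Lagrange equation survives the loss of differentiability, in the form
$$p(x)\in\partial F(\nabla u(x)),\qquad \operatorname{div}p=g_v(\cdot,u).\tag{1.2}$$
We ask how much regularity of $u$ follows from (1.2). In the example closing [3], $p$ is smooth while $\nabla u$ jumps across a circle, but there $F$ is not strictly convex.

The $C^1$ regularity of Lipschitz minimizers for strictly convex $F$ was raised as a question by De Silva and Savin [6], who proved it in the plane for two large classes of integrands. Further planar results, including partial regularity, are in [9, 10, 11]. In $\mathbb R^4$, Mooney [12] found a uniformly convex $F$ with a singular one-homogeneous minimizer. In general, therefore, only partial regularity can be expected. The available tools in higher dimensions, Savin's small perturbation theorem [15] and the theorem of Colombo and Figalli [4], act where $D^2F$ is bounded above and below; see the survey [13]. A strictly convex function need not have such bounds on any open set.

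We show that what decides partial regularity is the modulus of convexity. Let $\lambda:(0,\infty)\to(0,1]$ be nondecreasing. We call $F$ *$\lambda$-convex* on a convex set if, for $\xi\neq\zeta$ in that set,
$$F(\xi)+F(\zeta)-2F\Big(\frac{\xi+\zeta}2\Big)\ \ge\ \lambda(|\xi-\zeta|)\,|\xi-\zeta|^2 .\tag{1.3}$$
The left side is the *gap* of $F$ at $\xi,\zeta$. By compactness, on a given ball every strictly convex function is $\lambda$-convex for some $\lambda$.

In Section 2 we assume that $\log\log(e/\lambda)$ is integrable near $0$ and that $g_v\in L^q_{loc}$, $q>n$. We prove that $\nabla u$ is continuous wherever it exists, and that it exists $\mathcal H^{n-1}$-almost everywhere.

In Section 3 we take any $\lambda$ for which this integrability fails, and construct a minimizer whose gradient is discontinuous on a set of positive Lebesgue measure. The construction has $g=0$ when $n\ge4$, and $g_v$ bounded when $n=3$. In particular, strict convexity does not imply partial regularity for Lipschitz minimizers of scalar autonomous problems. We make no claim of sharpness for $n=2$, for $n=3$ with $g=0$, or within the class of differentiable integrands.

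The iteration in Section 2 follows De Giorgi's scheme [5], with the Sobolev inequality replaced by an integration over the step of a difference quotient. This device is in the spirit of the nonlocal characterizations of Sobolev spaces [2]. The double logarithm enters as it does in Domar's proof [7] of Levinson's theorem.

## 2. Continuity of the gradient.

We write $B_r$ for the open ball of radius $r$ about the origin, and $\Delta_zf(x)=f(x+z)-f(x)$. Fix $q\in(n,\infty)$. We suppose that $g$ and $g_v$ are Carathéodory functions and that, for each $U$, $\sup_{|v|\le U}|g_v(\cdot,v)|\in L^q_{loc}(\Omega)$.

A *solution* is a locally Lipschitz function $u$ that minimizes (1.1) with respect to variations in $C^1_c(\Omega)$. We set $h=g_v(\cdot,u)$. The *singular set* $\Sigma(u)$ consists of the points at which $\nabla u$ has no essential limit.

**Assumption L.** The function $\lambda$ satisfies $\displaystyle\int_0^1\log\log\frac e{\lambda(t)}\,dt<\infty$.

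**THEOREM 2.1.** *Let $L\ge1$ and let $F:\mathbb R^n\to\mathbb R$ be convex, and $\lambda$-convex on $\overline{B_L}$ with $\lambda$ satisfying Assumption L. For all $\delta,M>0$ there exists $\varepsilon>0$ with the following property. Let $u$ be a solution and let $B(x_0,R)\Subset\Omega$ be a ball on which*
$$|\nabla u|\le L,\qquad R^{1-n/q}\|h\|_{L^q}\le M,\qquad |u(x)-c-\langle\xi,x-x_0\rangle|\le\varepsilon R$$
*for some $c\in\mathbb R$ and $|\xi|\le L$. Then $|\nabla u-\xi|\le\delta$ a.e. in $B(x_0,R/2)$.*

*Proof.* By scaling, we may take the ball to be $B_1$. Constants $C$ depend only on $n,q,L,M,F$.

a) We first obtain (1.2), by the Hahn-Banach argument of [3]. Minimality and dominated convergence give
$$-\int h\eta\le\int F'(\nabla u;\nabla\eta)\qquad\text{for }\eta\in C^1_c(B_1),$$
where $F'(\cdot\,;\cdot)$ is the directional derivative. The functional $Z\mapsto\int F'(\nabla u;Z)$ is sublinear and continuous on $L^1(B_1;\mathbb R^n)$. Hence $\nabla\eta\mapsto-\int h\eta$ has a linear extension dominated by it, represented by some $p\in L^\infty$. Domination gives $p\in\partial F(\nabla u)$ a.e. Thus $|p|\le C$ and $\operatorname{div}p=h$.

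Adding the subgradient inequalities at the midpoint and using (1.3), we find
$$\langle p_1-p_2,\xi_1-\xi_2\rangle\ge\lambda(|\xi_1-\xi_2|)\,|\xi_1-\xi_2|^2\qquad\text{for } p_i\in\partial F(\xi_i),\ |\xi_i|\le L.\tag{2.1}$$

b) Fix a unit vector $\nu$ and set
$$\mu(\ell,\rho)=|\{x\in B_\rho:\partial_\nu u(x)>\ell\}|,\qquad \gamma=\frac1n-\frac1q>0 .$$
Let $\ell\ge-L$, $0<\sigma\le1$ and $0<\rho'<\rho\le1$. Write $\mu=\mu(\ell,\rho)$ and $r=C_0\sigma^{-2}\mu^{1/n}$, with $C_0=C_0(n,L)$ chosen below. We claim that, if $2r\le\rho-\rho'$, then
$$\mu(\ell+\sigma,\rho')\le\frac{C\,\mu^{1+\gamma}}{\sigma^5\,\lambda(\sigma/2)\,(\rho-\rho')}.\tag{2.2}$$

We may assume $\mu>0$. Put $\rho''=(\rho+\rho')/2$ and, for $0<s\le r$,
$$w_s(x)=u(x+s\nu)-u(x)-\ell s .$$
Since $w_s^+(x)\le\int_0^s(\partial_\nu u-\ell)^+(x+t\nu)\,dt$, we have
$$\|w_s^+\|_{L^a(B_{\rho''})}\le2Ls\,\mu^{1/a}\qquad(a\ge1).\tag{2.3}$$
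Test $\operatorname{div}\Delta_{s\nu}p=\Delta_{s\nu}h$ with $\eta w_s^+$, where $\eta$ is a cutoff between $B_{\rho'}$ and $B_{\rho''}$. By (2.3) with $a=q'$,
$$\int_{B_{\rho'}\cap\{w_s>0\}}\langle\Delta_{s\nu}p,\Delta_{s\nu}\nabla u\rangle\,dx\le\frac{C\,s\,\mu^{1-1/q}}{\rho-\rho'}.\tag{2.4}$$

Next, $w_r\le\sigma r/4$ on $B_{\rho'}$. Otherwise $w_r$, being $2L$-Lipschitz, would exceed $\sigma r/8$ on a ball of radius $\sigma r/(16L)$ contained in $B_{\rho''}$. Then (2.3) with $a=1$ would give $r^n\le C(n,L)\sigma^{-n-1}\mu$, which is false for $C_0$ large.

Take $x\in B_{\rho'}$ with $\partial_\nu u(x)>\ell+\sigma$, and put $\varphi(s)=w_s(x)/s$. Then $\varphi(0^+)>\sigma$ and $\varphi(r)\le\sigma/4$. For a.e. $s$,
$$s\varphi'(s)=\partial_\nu u(x+s\nu)-\ell-\varphi(s),\qquad |s\varphi'(s)|\le2L .$$
Consider the set
$$S_x=\{s\in(0,r):\ \sigma/4<\varphi(s)<\sigma/2,\ \ \varphi'(s)<0\}.$$
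Since $\varphi$ descends through $(\sigma/4,\sigma/2)$, we have $\int_{S_x}|\varphi'|\ge\sigma/4$, and hence
$$\int_{S_x}\frac{ds}s\ge\frac\sigma{8L}.$$
For $s\in S_x$ we have $w_s(x)>0$ and $\partial_\nu u(x+s\nu)<\ell+\sigma/2$. By (2.1), for a.e. such pair $(x,s)$ the integrand in (2.4) is at least $\lambda(\sigma/2)\sigma^2/4$. Elsewhere it is nonnegative. Integrating (2.4) against $ds/s$ over $(0,r)$ gives
$$\frac{\sigma^3\lambda(\sigma/2)}{32L}\,\mu(\ell+\sigma,\rho')\le\frac{C\,r\,\mu^{1-1/q}}{\rho-\rho'},$$
which is (2.2).

c) Fix $b\in(1,1+\gamma)$ and set
$$t_k=2^{-k}+\big|\{t\in(0,1):\lambda(t)<e^{-b^k}\}\big|\qquad(k\ge1).$$
A given $t$ belongs to at most $\log\log(e/\lambda(t))/\log b$ of these sets. So Assumption L gives $\sum t_k<\infty$. Choose $k_0\ge2$ with $\sum_{k\ge k_0}2t_k\le\min\{\delta/2,1\}$. By monotonicity, $\lambda(t_k)\ge e^{-b^k}$ for $k\ge k_0$.

Define
$$\ell_{k_0}=\langle\xi,\nu\rangle+\frac\delta2,\qquad \ell_{k+1}=\ell_k+2t_k,\qquad \rho_k=\frac12+2^{-k},\qquad \mu_k=\mu(\ell_k,\rho_k).$$
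Suppose $\mu_k\le e^{-Kb^k}$. If $K$ is large, independently of $k$, the restriction on $r$ in b) holds with $\sigma=2t_k$. Then (2.2) gives
$$\mu_{k+1}\le C\,2^{6k}e^{b^k}e^{-K(1+\gamma)b^k}\le e^{-Kb^{k+1}}.$$

To start the induction, take $p_0\in\partial F(\xi)$ and test $\operatorname{div}(p-p_0)=h$ with $\eta\,(u-c-\langle\xi,x\rangle)$, where $\eta$ is a cutoff equal to $1$ on $B_{3/4}$. We obtain
$$\int_{B_{3/4}}\langle p-p_0,\nabla u-\xi\rangle\le C\varepsilon .$$
By (2.1), $\mu_{k_0}\le C\varepsilon/(\delta^2\lambda(\delta/2))$. This is at most $e^{-Kb^{k_0}}$ for $\varepsilon$ small, independently of $\nu$.

Hence $\mu_k\to0$, so that $\partial_\nu u\le\langle\xi,\nu\rangle+\delta$ a.e. in $B_{1/2}$. Letting $\nu$ range over a countable dense set of directions completes the proof. □

**THEOREM 2.2.** *Suppose that, on each ball, $F$ is $\lambda$-convex for some $\lambda$ satisfying Assumption L. Let $u$ be a solution. Then:*

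(i) *$\Sigma(u)$ is exactly the set where $u$ is not differentiable. It is a countable union of relatively closed sets, and $\mathcal H^{n-1}(\Sigma(u))=0$.*

(ii) *If, for some $m\ge2$, one can take $\lambda(t)\ge ct^{m-2}$ for $t\le1$ on each ball, then $\Sigma(u)$ has Hausdorff dimension at most $n-\frac m{m-1}$. If $m=2$, then $\mathcal H^{n-2}(\Sigma(u))=0$.*

We do not assert that $\Sigma(u)$ is closed. If $x\notin\Sigma(u)$ and $F$ is differentiable at $\nabla u(x)$, then the field $p$ also has an essential limit at $x$, by the upper semicontinuity of $\partial F$.

*Proof.* A Lipschitz function is differentiable wherever its gradient has an essential limit. Theorem 2.1 gives the converse.

Let $\Sigma_\delta$ be the set of points $x$ such that the essential oscillation of $\nabla u$ is at least $3\delta$ on every ball about $x$. This set is relatively closed, and $\Sigma(u)=\bigcup_k\Sigma_{1/k}$. We work in a ball $B\Subset\Omega$ and fix a smaller concentric ball $B'$.

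For $x\in\Sigma_\delta\cap B'$ and $r$ small, the last hypothesis of Theorem 2.1 must fail on $B(x,r)$, in particular when $\xi$ is the mean of $\nabla u$ on that ball. The Lipschitz bound and Poincaré's inequality then give
$$\int_{B(x,r)}|\nabla u-\xi|\ge c\,r^n,\tag{2.5}$$
with $c>0$ independent of $x$ and $r$. By (2.1), the mean of $\langle p(y)-p(y'),\nabla u(y)-\nabla u(y')\rangle$ over $y,y'\in B(x,r)$ is bounded below by a positive constant.

Let $\eta$ be a smooth cutoff in $B$, equal to $1$ near $\overline{B'}$. Take $m=2$ in case (i), and set
$$I(z)=\int\eta^m\langle\Delta_zp,\Delta_z\nabla u\rangle .$$
Consider a maximal disjoint family of balls $B(x,r)$ centered in $\Sigma_\delta\cap B'$. The doubled balls cover this set, and their number $N(r)$ satisfies
$$N(r)\,r^n\le C\sup_{|z|\le2r}I(z).\tag{2.6}$$
Using the equation and summing by parts,
$$I(z)=-\int\langle p,\Delta_{-z}(\Delta_zu\,\nabla\eta^m)\rangle-\int h\,\Delta_{-z}(\eta^m\Delta_zu).$$
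Since $|\Delta_{-z}\Delta_zu(x)|\le|z|\int_0^1|\Delta_z\nabla u(x-tz)|\,dt$ and $q'<2\le m$, it follows that
$$I(z)\le C|z|^2+C|z|\,\|\eta\,\Delta_z\nabla u\|_{L^m}.\tag{2.7}$$
Thus $I(z)=o(|z|)$. By (2.6), $N(r)r^{n-1}\to0$, which proves (i).

In case (ii) we also have $I(z)\ge c\|\eta\Delta_z\nabla u\|_{L^m}^m$. Then (2.7) yields $I(z)\le C|z|^{m/(m-1)}$, and (2.6) gives the bound on the dimension.

For $m=2$ the same estimate shows that $u\in W^{2,2}_{loc}$. By (2.5) and Poincaré's inequality,
$$\liminf_{r\to0}\,r^{2-n}\int_{B(x,r)}|D^2u|^2>0\qquad\text{on }\Sigma(u).$$
This can only hold on an $\mathcal H^{n-2}$-null set [8, Section 2.4.3]. □

## 3. Necessity of Assumption L.

**THEOREM 3.1.** *Let $\lambda:(0,\infty)\to(0,1]$ be nondecreasing and violate Assumption L. Let $n\ge4$, $\Omega=(0,1)^n$ and $0<a<1$. There exist a $\lambda$-convex function $F:\mathbb R^n\to\mathbb R$ of quadratic growth and a Lipschitz function $u$ such that $u$ is the unique minimizer of*
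$$\int_\Omega F(\nabla v(x))\,dx\qquad\text{on }u+W^{1,1}_0(\Omega),$$
*and $|\Sigma(u)|\ge a$. For $n=3$ the same holds for the functional $\int_\Omega[F(\nabla v)+hv]\,dx$, with a suitable $h\in L^\infty(\Omega)$.*

Together with Theorem 2.2, this gives the characterization announced in the title: *for $n\ge4$ and $g=0$, Assumption L holds if and only if $|\Sigma(u)|=0$ for every $\lambda$-convex $F$ and every solution $u$.*

The proof rests on the planar problem
$$\vartheta_t+w_{xx}\in L^\infty,\qquad \vartheta(t,x)\in\partial_\tau H(w_t(t,x),x),$$
where $\partial_\tau$ is the subdifferential in the first variable. The graph of $\partial_\tau H$ will resemble a staircase. Lemma 3.2 climbs one step, at a polynomial cost in scale. Lemma 3.3 climbs a whole staircase. A third variable then removes the dependence on $x$, and a fourth removes the right-hand side.

We write $Q=(-1,1)^2$.

**LEMMA 3.2.** *There is $N\ge1$ with the following property. For every $\varepsilon\in(0,\frac1{16}]$ there exist a function $V\in C^{1,1}(\mathbb R^2)$ and a Borel function $\theta:\mathbb R^2\to[0,1]$, Lipschitz in $t$, both vanishing outside $Q$, and a smooth function $\Gamma$ on $[0,1]\times\mathbb R$, such that:*

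(i) *$|\Gamma|+|\Gamma_s|\le\varepsilon$ and $\int_{\mathbb R}\max_s|\Gamma_{xx}(s,x)|\,dx\le\varepsilon$;*

(ii) *$\theta(t,x)$ maximizes $s\mapsto s\,(V_t(t,x)-\frac12)-\Gamma(s,x)$ on $[0,1]$;*

(iii) *$|\theta_t+V_{xx}|\le\varepsilon$, $\ -\frac14\le V_t\le1$, $\ |V_x|\le1$ and $|V_{tt}|\le\varepsilon^{-N}$;*

(iv) *$V_t=\theta=1$ on a translate of $\varepsilon^NQ$.*

*Proof.* We first build the functions on a large square, and then rescale. Let $\kappa>0$ be small, $\rho=\kappa^5$ and $\sigma=\kappa^3\rho^2$. All constants are absolute. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$.

*Functions of $x$.* Set $A_1(y)=\kappa+(1-\kappa)\chi(y/\kappa)$. Define $P$ by $P''=2A_1$, $P(0)=\kappa$, $P'(0)=0$. Then $P>0$, and $P+|P'|\le C\kappa$ on $[-2,2]$. Put
$$A(x)=A_1(x/\rho),\qquad B(x)=\rho^2(\chi P)(x/\rho),\qquad \Gamma(s,x)=B(x)\Big(\frac{s^2}{A(x)}-s\Big).$$
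Then $0\le B\le C\kappa\rho^2$, and $B=0$ for $|x|\ge2\rho$. Since $A_1=\kappa$ wherever $\chi\ne1$,
$$|B''-2A|\le C\kappa .\tag{3.1}$$
The function $\Gamma$ is convex in $s$, and
$$|\Gamma|+|\Gamma_s|\le C\rho^2,\qquad |\Gamma_{xx}|\le C\kappa^{-4},\qquad \int\max_s|\Gamma_{xx}|\,dx\le C\kappa .\tag{3.2}$$

*Functions of $t$.* Let $D(t)=\min\{1,\operatorname{dist}(t,[0,\pi])\}$. Set
$$S(t)=\min\Big\{1,\frac{\sin^2t}{\cos^2\kappa}\Big\}\ \text{ on }[0,\pi],\qquad S=0\ \text{ elsewhere}.$$
Thus $S=1$ for $|t-\frac\pi2|\le\kappa$. On $[0,\pi]$ put $b(t)=\int_0^t(2S-1)$. On that interval $S'=\sin2t+O(\kappa)$ and $b=-\frac12\sin2t+O(\kappa)$.

Extend $b$ to a $C^{1,1}$ function supported in $[-\kappa,\pi+\kappa]$, with $|b|\le C\kappa$, $|b'|\le C$ and $|b''|\le C/\kappa$ outside $[0,\pi]$. Since $b'(0)=b'(\pi)=-1$, we have on all of $\mathbb R$
$$|S'+2b|\le C\kappa,\qquad |b'-2S+1|\le CD/\kappa .\tag{3.3}$$

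Fix a compactly supported $\alpha\in C^{1,1}$, independent of $\kappa$, with $\alpha'=\frac12$ on $[0,\pi]$ and $-\frac18\le\alpha'\le\frac12(1-D)$.

Finally choose a compactly supported $\beta\in C^{1,1}$ with $0\le\beta\le\sigma$ and $|\beta''|\le C/\sigma$, such that:

- $0\le\beta'\le\frac12$ for $|t-\frac\pi2|\le\sigma$, with $\beta'=\frac12$ for $|t-\frac\pi2|\le\frac\sigma2$;
- $-C\sigma\le\beta'\le0$ on $[5,6]$;
- $\beta'=0$ elsewhere.

*The pair $(V,\theta)$.* With $Z(x)=(1-2B(x))\,\chi(2x/(\kappa\rho))$, define
$$V=\alpha(t)\chi(\sqrt\kappa\,x)+b(t)B(x)+\beta(t)Z(x),\qquad \theta=S(t)A(x)\mathbf 1_{\{|x|<2\rho\}}.$$
The function to be maximized in (ii) is concave. Its derivative at $s=\theta$ is
$$\Big(\alpha'\chi(\sqrt\kappa\,x)-\frac12\Big)+B\,(b'-2S+1)+\beta'Z.\tag{3.4}$$
There are three cases.

- If $t\in[0,\pi]$ and $|x|<2\rho$, the first two terms of (3.4) vanish. The third is nonnegative, and it is positive only where $\theta=1$.
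- If $t\in[0,\pi]$ and $|x|\ge2\rho$, then $\theta=0$. Only the first term remains, and it is nonpositive.
- If $t\notin[0,\pi]$, then $\theta=0$ and $\beta'\le0$. By (3.3), the expression (3.4) is at most $(-\frac12+C\rho^2)D\le0$.

This proves (ii).

The first and third terms of $V$ contribute $O(\kappa)$ to $V_{xx}$. Hence, by (3.1) and (3.3),
$$\theta_t+V_{xx}=A\,(S'+2b)+O(\kappa)=O(\kappa).$$
On $[0,\pi]$ we have $V_t\le\frac12+B+\frac12(1-2B)=1$. Equality holds, together with $\theta=1$, when $|t-\frac\pi2|\le\frac\sigma2$ and $|x|\le\frac\sigma2$. Outside $[0,\pi]$, the third case above gives $V_t\le\frac12$. For small $\kappa$ we also have $V_t\ge-\frac14$, $|V_x|\le1$ and $|V_{tt}|\le C/\sigma$.

Now let $R=2/\sqrt\kappa$, and replace $V,\theta,\Gamma$ by
$$V(Rt,Rx)/R,\qquad \theta(Rt,Rx),\qquad \Gamma(s,Rx).$$
The new $V$ and $\theta$ vanish outside $Q$. The bounds on $\theta_t+V_{xx}$, on $V_{tt}$ and on the integral in (3.2) are multiplied by $R$. The square on which $V_t=\theta=1$ now has side $\sigma/R$. It remains to take $\kappa=c\varepsilon^2$ with $c$ small, and then $N$ large. □

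**LEMMA 3.3.** *Let $\lambda$ violate Assumption L and let $0<d<1$. There exist a Lipschitz function $w$ and a bounded Borel function $\vartheta$ on $\mathbb R^2$, both vanishing outside $dQ$, a function $H:\mathbb R^2\to\mathbb R$, and a convex $d$-Lipschitz function $\Psi$ on $\mathbb R$ with $\Psi(0)=0$, such that:*

(a) *$\vartheta\in\partial_\tau H(w_t,x)$ and $|\vartheta_t+w_{xx}|\le2$;*

(b) *$|w_t|\le2$, $|w_x|\le2$, and $w_t\ge1$ on a nonempty open set;*

(c) *$|H(\tau,x)-\tau^2/2|\le d^2(1+|\tau|)$;*

(d) *$H(\tau,x)+\Psi(x)$ is convex, and its gap at two points whose first coordinates differ by $\ell>0$ is at least $\lambda(2\ell)\ell^2/32$.*

*Proof.* Take a small $r_1\le d/4$ and set
$$r_{k+1}=r_k^{2N+1},\qquad \delta_k=\tfrac1{64}\sup\{t\in(0,1]:\lambda(t)\le r_{k+2}\}.$$
Since Assumption L fails, $\lambda(0^+)=0$. So the $\delta_k$ are positive and nonincreasing, and
$$\lambda(32\delta_k)\le r_{k+2}.\tag{3.5}$$
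Also $\delta_1\to0$ as $r_1\to0$. Because $\log\log(1/r_k)$ grows linearly in $k$, the failure of Assumption L gives
$$64\sum_k\delta_k=\int_0^1\#\{k:\lambda(t)\le r_{k+2}\}\,dt=\infty .$$
Put $s_0=0$ and $s_k=\delta_1+\dots+\delta_k$. Let $m$ be the first index with $s_m\ge1$. For $1\le k\le m$, let $J_k=[s_{k-1},s_k]$, with midpoint $\tau_k$. Put also $\delta_0=\delta_1$ and $J_0=[-\delta_0,0]$. Define $K\in C^{1,1}(\mathbb R)$ by $K(0)=K'(0)=0$ and
$$K''=\lambda(32\delta_k)\ \text{ on }J_k\quad(0\le k\le m),\qquad K''=1\ \text{ elsewhere}.$$

Let $V_k,\theta_k,\Gamma_k$ be given by Lemma 3.2 with $\varepsilon=r_k^2$. Define nested squares $Q_k=X_k+r_kQ$ as follows. Take $X_1=0$, and let $Q_{k+1}$ be the image of the square in Lemma 3.2(iv) under $X\mapsto X_k+r_kX$. Let $x_k$ be the second coordinate of $X_k$. For $X=(t,x)$, set
$$w(X)=\sum_{k=1}^m\delta_kr_kV_k\Big(\frac{X-X_k}{r_k}\Big),\qquad \vartheta(X)=K'(w_t(X))+\sum_{k=1}^m\delta_k\theta_k\Big(\frac{X-X_k}{r_k}\Big),$$
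$$H=K+\sum_{k=1}^mH_k,\qquad H_k(\tau,x)=\delta_k^2\max_{0\le s\le1}\Big[s\,\frac{\tau-\tau_k}{\delta_k}-\Gamma_k\Big(s,\frac{x-x_k}{r_k}\Big)\Big].$$
Let $\Psi=\sum_k\Psi_k$, where $\Psi_k(0)=\Psi_k'(0)=0$ and
$$\Psi_k''(x)=\frac{\delta_k^2}{r_k^2}\max_s\Big|(\Gamma_k)_{xx}\Big(s,\frac{x-x_k}{r_k}\Big)\Big| .$$
Each $H_k+\Psi_k$ is a maximum of convex functions of $(\tau,x)$, hence convex. By Lemma 3.2(i), $|\Psi'|\le\sum r_k\le d$.

*Proof of* (b). On $Q_k\setminus Q_{k+1}$ we have
$$w_t=s_{k-1}+\delta_k(V_k)_t\in[s_{k-1}-\delta_k/4,\ s_k].\tag{3.6}$$
On $Q_{m+1}$ we have $w_t=s_m\in[1,2]$. Moreover $|w_x|\le s_m$.

*Proof of* (a). We check that the rescaled $\theta_k$ realizes the maximum defining $H_k(w_t,x)$.

- On $Q_k\setminus Q_{k+1}$, this is Lemma 3.2(ii).
- On $Q_{k+1}$ we have $(w_t-\tau_k)/\delta_k\ge\frac14$. The maximum is attained at $s=1=\theta_k$, because $|(\Gamma_k)_s|\le\frac1{16}$.
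- Outside $Q_k$ we have $(w_t-\tau_k)/\delta_k\le-\frac12$. The maximum is attained at $s=0=\theta_k$.

Hence $\vartheta\in\partial_\tau H(w_t,x)$.

On $Q_k\setminus Q_{k+1}$ we have $|w_{tt}|\le1/r_{k+1}$. By (3.6), $w_t\in J_{k-1}\cup J_k$ there, and $K''\le r_{k+1}$ on these intervals by (3.5). Off these regions $w_{tt}=0$ a.e. Therefore
$$|\vartheta_t+w_{xx}|\le1+\sum_k\delta_kr_k\le2 .$$

*Proof of* (c). Let $f(\tau)=K(\tau)+\sum_k\delta_k(\tau-\tau_k)^+$. Then $f(0)=0$ and $|f'(\tau)-\tau|\le\delta_1+2r_1$. Moreover
$$|H_k(\tau,x)-\delta_k(\tau-\tau_k)^+|\le\delta_k^2/16,\tag{3.7}$$
so that $|H-f|\le\delta_1$. This gives (c) for $r_1$ small.

*Proof of* (d). Let $I$, of length $\ell/2$, be the middle half of the interval between the two first coordinates. The gap of $K$ is at least $\frac\ell4\int_IK''$.

Call $J_k$ *short* if $\delta_k<\ell/16$. Outside the short intervals, $K''\ge\lambda(2\ell)$. If $k\ge1$ and $J_k\subset I$ is short, (3.7) shows that the gap of $H_k+\Psi_k$ is at least
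$$\frac{\delta_k\ell}4-\frac{\delta_k^2}4\ \ge\ \frac\ell8\,|J_k| .$$
The part of $I$ not yet accounted for lies in at most three short intervals: $J_0$ and those containing the endpoints of $I$. Its length is at most $3\ell/16$. All remaining terms have nonnegative gap. The total gap is therefore at least
$$\frac\ell8\,\lambda(2\ell)\,\frac{5\ell}{16}\ \ge\ \frac{\lambda(2\ell)\ell^2}{32}.\qquad\square$$

*Proof of Theorem 3.1.*

a) *The planar solution.* Let $E\subset(0,1)$ be a Cantor set with $|E|\ge a$. Write its bounded complementary intervals as $(c_j-4d_j,c_j+4d_j)$. Let $w^j,\vartheta^j,H^j,\Psi^j$ be given by Lemma 3.3 with $d=d_j$. Since $\sum d_j<\infty$, the function $\Psi(x)=\sum_j\Psi^j(x-c_j)$ is convex and Lipschitz. Set
$$G(\tau,x)=x^2+\Psi(x)+\max\Big\{\frac{\tau^2}2,\ \sup_j\Big[H^j(\tau,x-c_j)+4d_j^2-\frac{(x-c_j)^2}2\Big]\Big\}.$$
By (c) and (d), $G$ is finite and convex, with quadratic growth.

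Let $|\tau|\le2$. By (c), the $j$-th bracket is larger than $\tau^2/2$ when $|x-c_j|\le d_j$, and smaller than $\tau^2/2$ when $|x-c_j|\ge4d_j$. Thus it realizes the maximum for $|\tau|\le2$ and $|x-c_j|\le d_j$.

On the strip $|x-c_j|\le d_j$, define $w$ and $\vartheta$ by repeating $w^j(t,x-c_j)$ and $\vartheta^j(t,x-c_j)$ with period $2d_j$ in $t$. Outside these strips put $w=0$ and $\vartheta=\min\partial_\tau G(0,x)$, which does not depend on $t$. Then $w$ is Lipschitz and $\vartheta$ is locally bounded. Summing the disjointly supported contributions, we obtain
$$\vartheta\in\partial_\tau G(w_t,x)\ \text{ a.e.},\qquad h:=\vartheta_t+w_{xx}\in L^\infty,\qquad |h|\le2,$$
where the derivatives are distributional.

Since $G$ is finite and convex, every element of $\partial_\tau G$ is the first component of an element of $\partial G$ [14, Theorem 23.9]. Let $\psi(t,x)$ be the least number such that $(\vartheta,\psi)\in\partial G(w_t,x)$. This function is measurable and locally bounded.

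b) *The minimizer.* For $n\ge4$, define
$$F(\xi)=G(\xi_1,\xi_3)+\frac{\xi_2^2}2+2|\xi_4|+\sum_{i\ge4}\frac{\xi_i^2}2,\qquad u(y)=w(y_1,y_2)+y_2y_3 .$$
With all planar functions evaluated at $(y_1,y_2)$, we have
$$\nabla u=(w_t,\ w_x+y_3,\ y_2,\ 0,\dots,0).$$
Consider the field
$$p=(\vartheta,\ w_x+y_3,\ \psi,\ -y_4h,\ 0,\dots,0).$$
It is bounded on $\Omega$, and $p\in\partial F(\nabla u)$ a.e. there, because $|y_4h|\le2$. Since $\psi$ does not depend on $y_3$,
$$\operatorname{div}p=\vartheta_t+w_{xx}-h=0 .$$
Consequently, for every $\eta\in W^{1,1}_0(\Omega)$,
$$\int_\Omega F(\nabla u+\nabla\eta)\ge\int_\Omega F(\nabla u)+\int_\Omega\langle p,\nabla\eta\rangle=\int_\Omega F(\nabla u).$$
For $n=3$, omit the variables with index at least $4$. Then $\operatorname{div}p=h$, and $u$ minimizes $\int_\Omega[F(\nabla v)+hv]$.

c) *The modulus of convexity.* The function $F$ is the supremum of the functions obtained by selecting one term in the maximum defining $G$. Fix one of them, and consider two points at distance $D$ whose first coordinates differ by $\ell$.

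If $\ell\ge D/2$, the gap is at least $\lambda(D)D^2/128$. This follows from (d), or directly for the term $\tau^2/2$. If $\ell<D/2$, the quadratic terms in $\xi_2,\dots,\xi_n$ give a gap of at least $(D^2-\ell^2)/4\ge3D^2/16$.

Inequality (1.3) is preserved under suprema. Hence $128F$ is $\lambda$-convex. We replace $F$ by $128F$, and $h$ by $128h$ when $n=3$. Strict convexity makes the minimizer unique.

d) *The singular set.* Let $y\in\Omega$ with $y_2\in E$. Every neighborhood of $y_2$ contains complementary intervals of $E$ of arbitrarily small length. By (b) and the periodicity in $t$, every neighborhood of $y$ contains an open set where $\partial_1u\ge1$ and an open set where $\partial_1u=0$. Thus $y\in\Sigma(u)$, and $|\Sigma(u)|\ge|E|\ge a$. □

**EXAMPLE 1.** Let $W:\mathbb R^n\to\mathbb R$ be any convex function. It may fail to be differentiable on a dense set. By Theorem 2.2, every solution for
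$$F(\xi)=|\xi|^2+W(\xi)$$
has a gradient that is continuous at $\mathcal H^{n-2}$-almost every point. For $F(\xi)=\sum_i|\xi_i|^m+W(\xi)$ with $m\ge2$, the singular set has dimension at most $n-\frac m{m-1}$.

At the other end of the scale, take $n\ge4$, $g=0$ and
$$\lambda(t)=\exp(-\exp(t^{-\beta})),\qquad\beta>0 .$$
If $\beta<1$, then $\mathcal H^{n-1}(\Sigma(u))=0$ for every $\lambda$-convex $F$ and every solution $u$. If $\beta\ge1$, the set $\Sigma(u)$ can have positive Lebesgue measure.
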